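\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Deterministic Radial Methods Need $n\log n$ Line Searches,\\ Even from a Center of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The radial subgradient method minimizes a convex function by line searches along rays from a strictly feasible point. Its cost depends on a ratio $D/R$ measured in an arbitrarily chosen inner product. We determine how much of this dependence a deterministic method can remove, counting only exact line searches that each return a normal vector. Our main result is a lower bound. Maximizing a linear function to within a factor of two over a symmetric convex body in $\R^n$, starting from its center, takes $\Theta(n\log n)$ line searches in the worst case, although $O(n)$ suffice when the John ellipsoid is given. For a factor $H\ge2$ the count is $\Theta(n+n\log n/\log H)$, and searching along arbitrary lines does not reduce it. From this we obtain, up to universal constants, the deterministic complexity of non-Lipschitz convex minimization as a function of the dimension $n\ge2$, a bound $\kappa\ge4$ on $D/R$, an asymmetry parameter $\sigma\ge1$, and the relative accuracy $\epsilon\le1/32$. This complexity stays bounded as $\kappa\to\infty$, which fails for a separation oracle.
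\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^n\to\R\cup\{\infty\}$ be lower-semicontinuous and convex, with the origin in the interior of its domain and $f(0)<0$. Suppose that $f$ attains its minimum value $f^*$ at a point $x^*$. We say that $x$ has \emph{relative accuracy} $\epsilon$ if $f(x)\le(1-\epsilon)f^*$. Building on work of Renegar \cite{Renegar}, Grimmer \cite{Grimmer} showed how to find such a point using only the following operation.

\begin{definition}
A \emph{radial query} at $(x,z)\in\R^n\times\R$ returns the value
\[
\gamma_z(x)=\inf\{\gamma>0\mid \gamma f(x/\gamma)\le z\}
\]
and one subgradient of $\gamma_z(\cdot)$ at $x$.
\end{definition}

Geometrically, the query finds where a ray from the origin leaves the epigraph of $f$, together with a normal vector there. Let $D=\norm{x^*}$, and let $R$ be the radius of the largest Euclidean ball about the origin on which $f\le0$. The Radial Subgradient Method of \cite{Grimmer} reaches relative accuracy $\epsilon$ in $\lceil\frac43(D/R)^2\epsilon^{-2}\rceil$ iterations.

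The problem, the queries and the notion of accuracy are all unaffected by a linear change of variables. The ratio $D/R$ is not. An invariant substitute is any $\sigma\ge1$ such that
\begin{equation}\label{eq:sigma}
f(-x^*/\sigma)\le0 .
\end{equation}
The choice $\sigma=\max\{1,D/R\}$ is always valid. If $\{f\le0\}$ is symmetric about the origin, then $\sigma=1$ is valid however large $D/R$ may be. We ask whether radial queries allow $\sigma$ to replace $D/R$, and what a method must pay for not being given a suitable inner product.

Throughout, methods are deterministic, queries are exact, and computation between queries is free. A method must succeed whichever subgradients are returned. Logarithms are natural, and the constants in $O$, $\Omega$ and $\Theta$ are universal.

Our main result concerns a linear objective on a convex body $K=-K$, so that the known point is perfectly centered. Here a radial query reduces to a \emph{gauge query}, which returns the value and a subgradient at $x$ of the norm whose unit ball is $K$. We prove the lower bound against stronger \emph{plane queries}, which return this information at every point of a chosen two-dimensional subspace. A single plane query performs an exact search along any line, whether or not the line passes through the origin.

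\begin{theorem}\label{thm:main}
Let $n\ge2$, $H\ge2$ and $c\in\R^n\setminus\{0\}$. Given an unknown convex body $K=-K$ in $\R^n$, consider finding $x\in K$ with $\ip cx\ge\frac1H\max_{y\in K}\ip cy$. The least worst-case number of queries with which a deterministic method can do so is
\[
\Theta\left(n+\frac{n\log n}{\log H}\right),
\]
both for gauge queries and for plane queries.
\end{theorem}

For general $f$, we use a center-of-gravity method on rays, stated as Algorithm~\ref{alg:centroid}. Its inputs are a subspace $E\subseteq\R^n$ and a probability measure $\mu$ with a log-concave density on $E\times\R$.

\begin{algorithm}[ht]
\caption{Radial Centroid Method}\label{alg:centroid}
\begin{algorithmic}[1]
\STATE $z_0=f(0)=-1/\gamma_{-1}(0)$, \quad $P_0=\{(x,\tau)\in E\times\R\mid\tau>0\}$
\FOR{$i=1,2,\dots$}
\STATE Let $(\bar x,\bar\tau)$ be the centroid of $\mu$ restricted to $P_{i-1}$, and set $y_i=\bar x/\bar\tau$
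\STATE Query $\gamma_{z_0}(y_i)$ and $\zeta_i\in\partial\gamma_{z_0}(y_i)$
\STATE $(x_i,z_i)=(y_i,z_0)/\gamma_{z_0}(y_i)$
\STATE $P_i=\{(x,\tau)\in P_{i-1}\mid\ip{\zeta_i}{x-\tau y_i}\le0\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Using $2n$ radial queries at level $z=0$ and no other information about $f$, one can choose $E$ and $\mu$ with the following property. For every $\sigma\ge1$ satisfying \eqref{eq:sigma} and every $0<\epsilon<1$, some iteration
\[
i\le3(n+1)\log\frac{9n\sigma}{\epsilon}
\]
of Algorithm~\ref{alg:centroid} has $f(x_i)\le z_i\le(1-\epsilon)f^*$.
\end{theorem}

The factor $n$ inside this logarithm comes from a crude volume estimate, but the construction behind Theorem~\ref{thm:main} shows that it cannot be removed. In fact we can determine the complexity in all four parameters at once. Let $\mathcal F(n,\kappa,\sigma)$ consist of the functions $f$ as above that are nonpositive on the Euclidean unit ball and have a minimizer satisfying $\norm{x^*}\le\kappa$ and \eqref{eq:sigma}.

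\begin{theorem}\label{thm:all}
Let $n\ge2$, $\kappa\ge4$, $\sigma\ge1$ and $0<\epsilon\le1/32$. The least number of radial queries with which a deterministic method can guarantee relative accuracy $\epsilon$ on $\mathcal F(n,\kappa,\sigma)$ is
\[
\Theta\left(n\log\left(1+\frac{\min\{\kappa,n\sigma\}^2}{n\epsilon^2}\right)\right).
\]
\end{theorem}

When $n\ge\kappa^2/\epsilon^2$, this is $\Theta(\kappa^2/\epsilon^2)$, the rate of \cite{Grimmer}. When $\kappa\ge n\sigma$, it is $\Theta(n\log(n\sigma/\epsilon))$. In between lies $\kappa=\Theta(\sqrt n\,\sigma)$, where it is $\Theta(n\log(\sigma/\epsilon))$. By John's theorem \cite{Ball}, some inner product achieves $D/R\le\sqrt n\,\sigma$ whenever $\{x\mid f(\pm x)\le0\}$ is bounded. Not knowing that inner product therefore adds a term of order $n\log n$.

In particular, $O(n)$ queries suffice for the problem of Theorem~\ref{thm:main} if the John ellipsoid of $K$ is given. To see this, make that ellipsoid the unit ball and apply Theorem~\ref{thm:all} to $f(x)=-\norm c-\ip cx$ on $K$, with $\kappa=\sigma=4\sqrt n$ and $\epsilon=1/32$.

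Finally, the line search is essential for removing $\kappa$. A \emph{separation query} at $x$ either reports that $x\in K$ or returns some half-space that contains $K$ and excludes $x$.

\begin{theorem}\label{thm:sep}
Let $n\ge2$ and $\kappa\ge e^{8n}$. Consider the problem of Theorem~\ref{thm:main} with $H=2$, where $K$ lies between the Euclidean balls of radii $1$ and $\kappa$ about the origin. Every deterministic method using separation queries needs, in the worst case, more than
\[
\frac{n-1}{\log(2n)}\,\log\frac{\log\kappa}{8n}
\]
of them.
\end{theorem}

We do not claim that Theorem~\ref{thm:sep} is tight, and we have not optimized constants. Whether randomized methods also need $n\log n$ gauge queries remains open.

Section~\ref{sec:comparison} discusses earlier work. Section~\ref{sec:prelim} collects the tools we need, and Section~\ref{sec:analysis} constructs the hard instances and proves the four theorems.

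\subsection{Comparison to Previous Results}\label{sec:comparison}

The convergence bounds of \cite{Renegar,Grimmer} depend on Euclidean radii. In Nesterov's work on relative scale \cite{Nesterov08,Nesterov09}, which includes minimizing a norm over a hyperplane, a good inner product is computed from an explicit description of the problem. Theorem~\ref{thm:main} gives the query complexity of that problem when no description is available. Symmetry about a point is a familiar condition measure; see Belloni and Freund \cite{BF}.

The closest lower bounds descend from Nemirovski and Yudin \cite{NY}. For $G$-Lipschitz convex minimization over a Euclidean ball of radius $D$ to absolute error $\delta$, the complexity has order $n\log(1+G^2D^2/(n\delta^2))$. The lower bound follows from Braun, Guzm\'an and Pokutta \cite{BGP}. Obozov and Gasnikov \cite{OG} give matching bounds for this problem and for separation. These lower bounds cover randomized methods, whereas ours do not. However, they impose no symmetry. The nested cubes that give their logarithmic growth yield only $\Omega(n\log(\sigma/\epsilon))$ in our setting (Proposition~\ref{prop:cubes}), which is linear in $n$ for symmetric problems at fixed accuracy. We know of no earlier superlinear lower bound for such problems.

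The new ingredient is Proposition~\ref{prop:norm}. Like the volume lower bound of B\'ar\'any and F\"uredi \cite{BaFu}, it exploits the fact that polynomially many queries leave room for long vectors in directions that were not examined. It also uses the device of freezing nearly tight constraints during a walk, which we take from the discrepancy method of Lovett and Meka \cite{LM}.

Our upper bounds combine classical tools. Centroid cuts are due to Levin \cite{Levin} and Newman \cite{Newman}. Lemma~\ref{lem:frame} is a polar form of the procedure of Betke and Henk \cite{BH}, and a similar initialization underlies barycentric spanners \cite{AK}. The $\kappa$-dependent upper bound in Theorem~\ref{thm:all} has the order found in \cite{OG}; we include a short proof for radial queries.

\section{Preliminaries}\label{sec:prelim}

We use four published facts.
\begin{itemize}
\item[(F1)] For a log-concave probability density, each half-space whose boundary contains the centroid has measure at most $1-1/e<e^{-0.45}$. This is Gr\"unbaum's inequality; see \cite{LV}.
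\item[(F2)] A log-concave probability density $\varphi$ on $\R$ with mean $m$ satisfies $\sup\varphi\le e\varphi(m)$ \cite{Fradelizi}. Hence $\varphi\ge\varphi(s)/e$ between $s$ and $m$, and so $\varphi(s)\le e/|s-m|$.
\item[(F3)] The centered Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures \cite{Sidak}.
\item[(F4)] If $b$ is uniform on the unit sphere of a $d$-dimensional subspace and $\norm v\le1$, then $\mathbb E\ip vb^2\le1/d$ and $\mathbb P(|\ip vb|>a)\le2e^{-da^2/2}$ for $a>0$ \cite{Ball}.
\end{itemize}

The map $(x,z)\mapsto\gamma_z(x)$ is the gauge of the epigraph of $f$, a closed convex set with $(0,0)$ in its interior. It is therefore finite and sublinear. We have $\gamma_{z_0}(y)\ge z_0/f^*>0$ for all $y$, so the iterates of Algorithm~\ref{alg:centroid} are well defined and satisfy $f(x_i)\le z_i$. Define the seminorm
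\[
p(x)=\max\{\gamma_0(x),\gamma_0(-x)\}.
\]
Two radial queries give its value and a subgradient at any point, and \eqref{eq:sigma} implies $p(x^*)\le\sigma$. We begin by approximating its unit ball in volume.

\begin{lemma}\label{lem:frame}
Let $p$ be any seminorm on $\R^n$. From its values and subgradients at $n$ points, one can construct a subspace $E$ with $E+\ker p=\R^n$ and a parallelepiped $Q\subseteq E$ such that $S=\{x\in E\mid p(x)\le1\}$ satisfies
\[
S\subseteq Q\qquad\text{and}\qquad\vol_E Q\le n!\,\vol_E S.
\]
\end{lemma}
\begin{proof}
Start from $V_0=\R^n$. For $i=1,\dots,n$, query a nonzero $v_i\in V_{i-1}$. If $p(v_i)=0$, set $V_i=V_{i-1}\cap v_i^\perp$. Otherwise rescale $v_i$ so that $p(v_i)=1$, let $a_i$ be the subgradient returned, and set $V_i=V_{i-1}\cap a_i^\perp$. In this second case $\ip{a_i}{v_i}=1$ and $|\ip{a_i}{\cdot}|\le p$. In both cases $v_i\notin V_i$, so the $v_i$ form a basis.

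Let $J$ index the steps of the second kind, and put
\[
E=\operatorname{span}\{v_j\mid j\in J\},\qquad Q=\{x\in E\mid|\ip{a_i}x|\le1\text{ for }i\in J\}\supseteq S.
\]
The matrix $(\ip{a_i}{v_j})_{i,j\in J}$ is triangular with unit diagonal. So $Q$ has volume $2^{|J|}$ in the coordinates given by $(v_j)_{j\in J}$. The set $S$ contains the convex hull of the points $\pm v_j$, $j\in J$, whose volume is $2^{|J|}/|J|!$.
\end{proof}

Next we describe a cone that survives every unsuccessful iteration. Put $\tau^*=f^*/z_0\ge1$. The origin is a convex combination of $x^*$ and $-x^*/\sigma$ with weight $1/(1+\sigma)$ on $x^*$. Thus \eqref{eq:sigma} gives $z_0\le f^*/(1+\sigma)$, that is, $\tau^*\le1+\sigma$.

\begin{lemma}\label{lem:cone}
Let $0<\epsilon<1$ and $E+\ker p=\R^n$. Suppose Algorithm~\ref{alg:centroid} has $z_i>(1-\epsilon)f^*$ for $1\le i\le k$. Then $\mu(P_k)\le e^{-0.45k}$, and the cone $P_k$ contains every $(x,\tau)\in E\times\R$ with
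\begin{equation}\label{eq:box}
p(x-x^*)\le\epsilon/3\qquad\text{and}\qquad|\tau-\tau^*|\le\epsilon/3 .
\end{equation}
\end{lemma}
\begin{proof}
Take such a point, and note that $\tau/\tau^*\ge1-\epsilon/3>0$. By sublinearity,
\[
\tau\gamma_{z_0}(x/\tau)=\gamma_{\tau z_0}(x)\le\gamma_{f^*}(x^*)+\gamma_0(x-x^*)+\gamma_{(\tau-\tau^*)z_0}(0)\le1+2\epsilon/3 .
\]
Since $(1-\epsilon)(1+2\epsilon/3)\le1-\epsilon/3$, we obtain $(1-\epsilon)\gamma_{z_0}(x/\tau)\le1/\tau^*$. The hypothesis on $z_i$ says that $(1-\epsilon)\gamma_{z_0}(y_i)>1/\tau^*$. The subgradient inequality then gives $\ip{\zeta_i}{x-\tau y_i}<0$, which proves the inclusion.

Points of $E\times\R$ satisfying \eqref{eq:box} exist. The strict inequality therefore also shows that each cut is a proper half-space of $E\times\R$. Its boundary contains the centroid, so (F1) applies at every step.
\end{proof}

The last lemma transfers lower bounds for gauges to radial queries.

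\begin{lemma}\label{lem:linear}
Let $q$ be a finite sublinear function with $q\ge|\ip c\cdot|$ and $q(u)=\ip cu=1$. Define $f(x)=-1-\ip cx$ if $q(x)\le1$, and $f(x)=\infty$ otherwise. Then $\{f\le0\}=\{q\le1\}$, the point $u$ minimizes $f$, and
\[
\gamma_z(x)=\max\{q(x),\,-z-\ip cx\}.
\]
If $0<\epsilon<1/4$ and $q(x)\ge(1+4\epsilon)\ip cx$, then $x$ does not have relative accuracy $\epsilon$.
\end{lemma}
\begin{proof}
On $\{q\le1\}$ we have $-2\le f\le0$, and $f(u)=-2$. For $\gamma>0$, the inequality $\gamma f(x/\gamma)\le z$ holds exactly when $\gamma\ge q(x)$ and $\gamma\ge-z-\ip cx$. A feasible $x$ as in the last claim has $\ip cx\le1/(1+4\epsilon)$, so its relative error is at least $2\epsilon/(1+4\epsilon)>\epsilon$.
\end{proof}

\section{Analysis of Complexity}\label{sec:analysis}

We give two adversaries. Each builds convex functions $q_1\le q_2\le\dots\le q_T=q$ and answers the $t$th query using $q_t$. If $q(x)=q_t(x)$ at a point of that query, then $\partial q_t(x)\subseteq\partial q(x)$. Thus the replies are valid for $q$ provided that later terms never raise a value already reported. A point queried again receives its earlier reply. In these constructions and in the lower bounds, $c$ is the first coordinate vector, which costs no generality.

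Symmetry makes the adversary's task harder. Every cut comes with its reflection, so each reply gives an approximate linear equation for the solution. Once $n$ independent equations have been collected, a new cut can surprise the method only by being steep. Yet a steep cut tends to contradict the values reported earlier.

We let the slopes grow geometrically over $L$ phases and hide them behind a small Euclidean term added to each reply. That term must itself be small at the final solution. We arrange this by measuring distance to a subspace containing every $L$th position of a moving tentative solution. After $T$ queries, this subspace has dimension at most $T/L$.

\begin{proposition}\label{prop:norm}
Let $n\ge14$, $H\ge2$, $\lambda=16H$ and $N=\lfloor n/14\rfloor$. Let $L$ be a positive integer such that $L=1$ or $\lambda^L\le n^{1/4}$. Consider any deterministic rule making $T=LN$ plane queries $X_1,\dots,X_T$. Its queries can be answered consistently with a norm $q$ such that, for some $u\in\R^n$,
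\begin{enumerate}
\item[(a)] $|\ip cx|\le q(x)\le2\lambda^L\norm x$ for all $x$;
\item[(b)] $q(u)=\ip cu=1$ and $\norm u\le\sqrt n$;
\item[(c)] $q(x)\ge H|\ip cx|$ for all $x\in X_1\cup\dots\cup X_T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\Pi_V$ for orthogonal projection onto a subspace $V$. Step $t$ belongs to phase $k_t=\lceil t/N\rceil$. Set
\[
\eta=4\sqrt{(\log n)/n},\qquad G_k=(L-k)\eta\lambda^L\quad(1\le k\le L).
\]
We claim that
\begin{equation}\label{eq:G}
LG_k\le1 .
\end{equation}
This is clear if $L=1$. Otherwise $L\le(\log n)/(4\log32)$, so $L^2\eta\lambda^L\le\frac1{48}(\log n)^{5/2}n^{-1/4}$. The claim follows because $s^{5/2}e^{-s/4}<26$ for all $s\ge0$.

\medskip\noindent\emph{The replies.}
Start from $u_0=c$. At step $t$, in phase $k$, define
\[
W_t=\operatorname{span}\{u_j\mid0\le j<t,\ L\text{ divides }j\},\qquad V_t=\Pi_{W_t^\perp}X_t .
\]
The spaces $W_t$ increase with $t$, contain $c$, and have dimension at most $N$. We choose a unit vector $b_t$ as described below, and put
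\[
U_t=V_t+\R b_t,\qquad u_t=u_{t-1}-H\lambda^{-k}b_t,\qquad
\phi_t(x)=|\ip{Hc+\lambda^kb_t}{x}|+G_k\norm{\Pi_{V_t}x}.
\]
The query is answered using the norm
\[
q_t(x)=\max\{|\ip cx|,\ \norm x/\sqrt n,\ \phi_1(x),\dots,\phi_t(x)\}.
\]
At the end we take $q=q_T$ and $u=u_T$.

\medskip\noindent\emph{The choice of $b_t$.}
During phase $k$, call a step $i$ \emph{old} if $k_i<k$. For old $i$ and $(k-1)N\le t\le kN$, define the scaled drift
\[
\delta_i(t)=2^{k-k_i+3}\lambda^{k_i}\,\Pi_{U_i}\big(u_t-u_{(k-1)N}\big).
\]
These drifts are defined afresh in each phase and start at zero. Call an old $i$ \emph{frozen} at step $t$ if $\norm{\delta_i(t-1)}\ge1$. We require that
\begin{enumerate}
\item[(i)] $b_t$ is orthogonal to $W_t$, to $u_{t-1}$, to $V_t$, to $U_i$ for every $i<t$ in phase $k$, and to $U_i$ for every frozen $i$;
\item[(ii)] $\norm{\Pi_{V_i}b_t}\le\eta$ for every old $i$;
\item[(iii)] $\sum_{i\text{ old}}\norm{\delta_i(t)}^2\le t-(k-1)N$.
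\end{enumerate}

We show by induction that such a vector exists. The bound in (iii) at time $t-1$ implies that at most $N-1$ steps are frozen. So (i) imposes at most $N+1+2+6(N-1)\le n/2$ linear conditions. Let $b$ be uniform on the unit sphere of the subspace they define, whose dimension is at least $n/2$.

Applying (F4) to an orthonormal basis of $V_i$ gives
\[
\mathbb P(\norm{\Pi_{V_i}b}>\eta)\le4e^{-n\eta^2/8}=4n^{-2}.
\]
There are at most $LN\le n^2/14$ old steps, so (ii) fails with probability at most $2/7$.

Let $\Delta_i=\delta_i(t)-\delta_i(t-1)$ be the increment produced by taking $b_t=b$. With $j=k-k_i\ge1$,
\begin{equation}\label{eq:increment}
\norm{\Delta_i}=2^{j+3}H\lambda^{-j}\norm{\Pi_{U_i}b}=(8H)^{1-j}\norm{\Pi_{U_i}b}\le16^{1-j}\norm{\Pi_{U_i}b}.
\end{equation}
Each phase has $N$ steps and $\dim U_i\le3$. Hence
\[
\mathbb E\sum_{i\text{ old}}\norm{\Delta_i}^2\le\frac{6N}n\sum_{j\ge1}256^{1-j}<\frac12 .
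\]
By Markov's inequality and $2/7+1/2<1$, some $b$ satisfies (i), (ii) and $\sum_i\norm{\Delta_i}^2\le1$. These properties are unchanged by replacing $b$ with $-b$. Choose the sign so that $\sum_i\ip{\delta_i(t-1)}{\Delta_i}\le0$. The sum in (iii) then grows by at most one, which completes the induction.

\medskip\noindent\emph{Consistency.}
Let $x\in X_i$ and $r=\dist(x,W_i)$. Then $x\in W_i+V_i$ and $\norm{\Pi_{V_i}x}=r$. By (i) we have $\ip{b_i}x=0$, so
\begin{equation}\label{eq:reply}
\phi_i(x)=H|\ip cx|+G_{k_i}r .
\end{equation}
For $t>i$, both $b_t$ and $V_t$ are orthogonal to $W_i$. Therefore
\[
\phi_t(x)\le H|\ip cx|+\big(\lambda^{k_t}\norm{\Pi_{V_i}b_t}+G_{k_t}\big)r .
\]
If $k_t=k_i$, then $\Pi_{V_i}b_t=0$ by (i). If $k_t>k_i$, then (ii) bounds the coefficient of $r$ by $\eta\lambda^L+G_{k_t}\le G_{k_i}$. In both cases $\phi_t(x)\le\phi_i(x)$. Thus $q=q_i$ on $X_i$, and all replies are valid.

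Property (c) follows from \eqref{eq:reply}. Property (a) follows from $H+\lambda^L+1\le2\lambda^L$.

\medskip\noindent\emph{The final solution.}
Each $b_t$ is orthogonal to $c$ and to $u_{t-1}$. Hence $\ip c{u_t}=1$ for all $t$, and
\[
\norm u^2=1+NH^2\sum_{k=1}^L\lambda^{-2k}\le n .
\]
It remains to show that $\phi_i(u)\le1$ for each $i$.

First consider $\phi_i(u_i)$. Its linear term vanishes, since $\ip{Hc+\lambda^{k_i}b_i}{u_i}=H-H$. Let $j$ be the largest multiple of $L$ smaller than $i$. Then $u_j\in W_i$, and $u_i$ is reached from $u_j$ in at most $L$ steps, each of length at most $H/\lambda=1/16$. By \eqref{eq:G},
\[
\phi_i(u_i)=G_{k_i}\norm{\Pi_{V_i}(u_i-u_j)}\le1/16 .
\]

By (i), the projection $\Pi_{U_i}u_t$ does not change during the rest of phase $k_i$. In any later phase, $\delta_i$ moves only while its norm is below one, and by \eqref{eq:increment} each move has length at most one. So $\norm{\delta_i}\le2$ throughout that phase. Since $u-u_i$ is orthogonal to $c$ and $G_{k_i}\le1$, we get
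\[
\phi_i(u-u_i)\le2\lambda^{k_i}\norm{\Pi_{U_i}(u-u_i)}\le\sum_{k>k_i}4\cdot2^{-(k-k_i+3)}\le\frac12 .
\]
As $\phi_i$ is a seminorm, $\phi_i(u)\le9/16$. This proves (b).
\end{proof}

The second adversary is the classical nested-cube construction \cite{NY}. We write it in homogeneous form, so that it answers queries in every direction and its asymmetry can be read off.

\begin{proposition}\label{prop:cubes}
Let $1\le m\le n-1$ and $L\ge1$ be integers, and let $A>0$. Consider any deterministic rule that asks for a value and a subgradient at $T=mL$ points $x_1,\dots,x_T$. Its queries can be answered consistently with a sublinear function $q$ such that, for some $u\in\R^n$,
\begin{enumerate}
\item[(a)] $|\ip cx|\le q(x)\le(1+3A\sqrt m)\norm x$ for all $x$;
\item[(b)] $q(u)=\ip cu=1$, $\norm u\le2$, and $q(-u)\le\max\{1,4A\}$;
\item[(c)] $q(x_t)\ge(1+\frac A2\,27^{1-L})\ip c{x_t}$ for all $t$.
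\end{enumerate}
\end{proposition}
\begin{proof}
For $x\in\R^n$, write $s=\ip cx$, and let $y\in\R^m$ be $\sqrt m$ times the next $m$ coordinates of $x$. We use phases $k=0,\dots,L-1$ of $m$ queries each, starting from $w_0=0\in\R^m$. At the start of phase $k$, introduce the term
\begin{equation}\label{eq:guard}
9^{-k}\big(\norm{y-sw_k}_\infty-2\cdot3^{-k}s\big).
\end{equation}
At each query of the phase, pick the coordinate $i$ that maximizes $|(y-sw_k)_i|$ at the queried point among those not yet picked in this phase. Let $\xi_i\in\{\pm1\}$ be the sign of that entry, chosen arbitrarily if it is zero, and introduce the term
\begin{equation}\label{eq:piece}
9^{-k}\big(\xi_i(y-sw_k)_i+\tfrac12\,3^{-k}s\big).
\end{equation}
At the end of the phase, set $w_{k+1}=w_k-3^{-k}\xi$. Let $\psi_t$ be the maximum of the terms introduced up to and including query $t$. We answer using $q_t=\max\{|s|,\,s+A\psi_t\}$.

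For $j\ge k$ we have $\norm{w_j-w_k}_\infty+2\cdot3^{-j}\le2\cdot3^{-k}$. So every term of phase $j$ is at most
\begin{equation}\label{eq:later}
9^{-j}(\rho+2\beta),\qquad\text{where }\rho=\norm{y-sw_k}_\infty\text{ and }\beta=3^{-k}|s| .
\end{equation}
Consider a query $x_t$ of phase $k$. By the choice of $i$, no later term of the same phase exceeds \eqref{eq:piece} there. If $s\le0$, then \eqref{eq:guard} equals $9^{-k}(\rho+2\beta)$. If $s>0$, then
\[
\psi_t(x_t)\ge9^{-k}\max\{\rho-2\beta,\ \beta/2\}\ge9^{-k-1}(\rho+2\beta).
\]
In either case \eqref{eq:later} shows that later phases do not raise the value at $x_t$. The last display also gives $\psi_t(x_t)\ge\frac12\,27^{-k}s$ for $s>0$. This proves (c), which is trivial for $s\le0$.

Let $u$ have $s=1$, $y=w_L$, and all other coordinates zero. In phase $k$ we have $\norm{w_L-w_k}_\infty\le\frac32\,3^{-k}$ and $\xi_i(w_L-w_k)_i\le-\frac12\,3^{-k}$. So every term is nonpositive at $u$, and $q(u)=1$. Also $\norm u^2\le1+9/4$. Finally, \eqref{eq:later} with $k=0$ gives $\psi_T(x)\le\norm y_\infty+2|s|$. This yields (a) and the bound on $q(-u)$.
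\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For the lower bound, at least one query is always needed, so assume $n\ge14$. Apply Proposition~\ref{prop:norm} with $2H$ in place of $H$ and
\[
L=\max\left\{1,\left\lfloor\frac{\log n}{4\log(32H)}\right\rfloor\right\}.
\]
If a method makes fewer than $LN$ plane queries, use the remaining steps to query a plane containing its output $x$. For $K=\{q\le1\}$, the optimal value is $1$ by (a) and (b). By (c), either $x\notin K$ or $\ip cx\le1/(2H)$. So every correct method needs $LN=\Omega(n+n\log n/\log H)$ plane queries, and at least as many gauge queries.

For the upper bound, let $p$ be the norm with unit ball $K$, and let $M=\ip c{x^*}>0$ be the optimal value. Lemma~\ref{lem:frame} gives $Q\supseteq K$ with $\vol Q\le n!\vol K$. Start from $P=\{x\in Q\mid\ip cx\ge0\}$. While $P$ has positive volume, query its centroid $y$ to obtain $\zeta\in\partial p(y)$, record the point $y/p(y)\in K$, and intersect $P$ with
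\[
\left\{x\ \middle|\ |\ip\zeta x|\le1,\quad\ip cx\ge\sqrt H\,\frac{\ip cy}{p(y)}\right\}.
\]

Suppose every recorded point has value below $M/H$. The set $\frac78x^*+\frac18K$ lies in $K$, and on it $\ip cx\ge\frac34M\ge M/\sqrt H$. Hence this set remains in $P$, and $\vol P\ge8^{-n}\vol(Q)/n!$.

We now bound the fraction of volume kept at one step. If $p(y)<H^{1/4}$, Markov's inequality for $\ip cx$ bounds it by $H^{-1/4}$. Otherwise, for $x$ uniform in $P$, the log-concave random variable $\ip\zeta x$ has mean $p(y)\ge H^{1/4}>1$. Then (F1) and (F2) bound the fraction by
\[
\min\left\{1-\frac1e,\ \frac{2e}{H^{1/4}-1}\right\}.
\]
In both cases the fraction is at most $H^{-a}$ for a universal $a>0$. So the best recorded point has value at least $M/H$ after $O(1+\log(8^nn!)/\log H)$ steps. Adding the $n$ initial queries completes the proof.

\subsection{Proof of Theorem \ref{thm:upper}}

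Apply Lemma~\ref{lem:frame} to $p(x)=\max\{\gamma_0(x),\gamma_0(-x)\}$, and let $\mu$ be uniform on $Q\times[0,1]$. Choose $x_E\in E$ with $p(x^*-x_E)=0$. The points of $E\times\R$ satisfying \eqref{eq:box} form the set
\[
B=\left(x_E+\tfrac\epsilon3S\right)\times\left[\tau^*-\tfrac\epsilon3,\ \tau^*+\tfrac\epsilon3\right].
\]
Since $p(x_E)\le\sigma$ and $1\le\tau^*\le1+\sigma$, the set $B/(3\sigma)$ lies in $Q\times[0,1]$.

Suppose $z_i>(1-\epsilon)f^*$ for $1\le i\le k$. By Lemma~\ref{lem:cone}, the cone $P_k$ contains $B/(3\sigma)$, and so
\[
e^{-0.45k}\ge\mu(P_k)\ge\frac1{n!}\left(\frac\epsilon{9\sigma}\right)^{n+1}\ge\left(\frac\epsilon{9n\sigma}\right)^{n+1}.
\]
As $(n+1)\log(9n\sigma/\epsilon)>4$, this implies $k+1\le3(n+1)\log(9n\sigma/\epsilon)$.

\subsection{Proof of Theorem \ref{thm:all}}

Let $\mathcal N$ denote the least number of queries. For the upper bound, we run Algorithm~\ref{alg:centroid} and output the iterate with the smallest $z_i$. Theorem~\ref{thm:upper} gives $\mathcal N=O(n\log(1+n\sigma^2/\epsilon^2))$, which suffices when $\kappa\ge n\sigma$.

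Otherwise, take $E=\R^n$ and $d=n+1$. Write $\mu_\rho$ for the Gaussian measure $N(0,\rho^2I_d)$, and use $\mu=\mu_1$. On $\mathcal F(n,\kappa,\sigma)$ we have $p\le\norm\cdot$, and \eqref{eq:sigma} also holds with $\kappa$ in place of $\sigma$. So $w=(x^*,\tau^*)$ has norm at most $3\kappa$.

Suppose $z_i>(1-\epsilon)f^*$ for $1\le i\le k$. By Lemma~\ref{lem:cone}, each of the $k+1$ half-spaces defining $P_k$ contains the ball of radius $\epsilon/3$ about $w$. Thus $P_k\supseteq w+C$, where $C$ is an intersection of $k+1$ symmetric slabs of half-width $\epsilon/3$. Set
\[
\delta=\epsilon/9,\qquad v=\frac{\norm w^2}{d\delta^2},\qquad\rho^2=(1+v)\delta^2 .
\]
Then $\mu_\delta(C)\ge0.99^{k+1}$ by (F3). Because $P_k$ is a cone, $\mu_1(P_k)=\mu_\rho(P_k)$. The symmetry of $C$, followed by a pointwise comparison of densities, gives
\[
e^{-0.45k}\ge\mu_\rho(w+C)\ge e^{-\norm w^2/(2\rho^2)}\mu_\rho(C)\ge e^{-\norm w^2/(2\rho^2)}(\delta/\rho)^d\mu_\delta(C)\ge(1+v)^{-d}\,0.99^{k+1}.
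\]
The last step uses $\norm w^2/\rho^2=dv/(1+v)\le d\log(1+v)$. Since $v\le729\kappa^2/(d\epsilon^2)$, we conclude that $\mathcal N=O(n\log(1+\kappa^2/(n\epsilon^2)))$.

\medskip
For the lower bound, we use the function of Lemma~\ref{lem:linear} and treat the output of the method as a final query. Each of our two propositions specifies in advance a number $\ell$ with $q\le\ell\norm\cdot$. The rescaled function $f(\cdot/\ell)$ belongs to $\mathcal F(n,\kappa,\sigma)$ whenever $\ell\norm u\le\kappa$ and $q(-u)\le\sigma$.

First apply Proposition~\ref{prop:cubes} with
\[
m=\min\left\{n-1,\left\lfloor\Big(\frac\kappa{96\epsilon}\Big)^2\right\rfloor\right\},\qquad
A=\min\left\{\frac\sigma4,\frac\kappa{12\sqrt m}\right\},\qquad
L=1+\left\lfloor\log_{27}\frac A{8\epsilon}\right\rfloor .
\]
Our assumptions give $m\ge1$ and $A\ge8\epsilon$. Moreover, $\ell\norm u\le2+\kappa/2\le\kappa$, $q(-u)\le\sigma$, and $\frac A2\,27^{1-L}\ge4\epsilon$. Hence $\mathcal N\ge mL$.

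If $m<n-1$, then $\mathcal N=\Omega(\kappa^2/\epsilon^2)$, which implies the claim because $\log(1+s)\le s$. If $m=n-1$, we obtain
\begin{equation}\label{eq:X}
\mathcal N=\Omega\big(n\log(2+X)\big),\qquad\text{where }X=\frac{\min\{\sigma,\kappa/\sqrt n\}}\epsilon .
\end{equation}
Put $Y=\max\{1,\min\{\kappa/\sqrt n,\sqrt n\}\}$. Considering $\kappa\le\sqrt n\,\sigma$ and $\kappa>\sqrt n\,\sigma$ separately shows that
\[
\frac{\min\{\kappa,n\sigma\}}{\sqrt n\,\epsilon}\le XY .
\]
It therefore remains to prove $\mathcal N=\Omega(n\log Y)$.

If $Y\le32^2$, this follows from \eqref{eq:X}. Otherwise apply Proposition~\ref{prop:norm} with $H=2$ and $L=\lfloor\frac12\log_{32}Y\rfloor\ge1$. Then $\lambda^L\le\sqrt Y\le n^{1/4}$, and
\[
\ell\norm u\le2\sqrt Y\sqrt n\le Y\sqrt n\le\kappa,\qquad q(-u)=1\le\sigma,\qquad H\ge1+4\epsilon .
\]
Thus $\mathcal N\ge L\lfloor n/14\rfloor=\Omega(n\log Y)$, as required.

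\subsection{Proof of Theorem \ref{thm:sep}}

Write $x=(s,y)\in\R\times\R^{n-1}$. We use the symmetric bodies
\[
K=\{(s,y)\mid|s|\le1,\ |y_i-su_i|\le\omega_i\text{ for all }i\},\qquad u_i\in[0,1],\quad\omega_i\in[\kappa^{-1/2},1].
\]
The maximum of $s$ over each is $1$. All of them lie between the balls of radii $(2\kappa)^{-1/2}$ and $2\sqrt n$. The ratio of these radii is at most $\kappa$, so a common rescaling puts the bodies in the required class.

For each $i$, the adversary keeps an interval $I_i$ of length $h_i$ and a number $l_i\le h_i$. It maintains that all choices $u_i\in I_i$ and $\omega_i\in[l_i,h_i]$ agree with its replies. Initially $I_i=[0,1]$ and $l_i=\kappa^{-1/2}$. Put
\[
d_i=\log(h_i/l_i),\qquad\theta_i=l_ie^{d_i/n}.
\]
Coordinate $i$ is \emph{live} while $d_i\ge4n$. Once it ceases to be live, we fix an admissible pair $(u_i,\omega_i)$, require consistency only for that pair, and leave $d_i$ unchanged. A query $(s,y)$ is answered by the first rule that applies.
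\begin{enumerate}
\item If it violates $|s|\le1$ or the constraint of a fixed coordinate, return the violated inequality.
\item If $|y_i-sa|>\theta_i$ for a live $i$ and an endpoint $a$ of $I_i$, replace $I_i$ by its subinterval of length $\theta_i/2$ containing $a$. Every point $(s',y')$ of every remaining body satisfies $|y_i'-s'a|\le\theta_i$, for the value of $\theta_i$ before this update. Return the violated side of this inequality.
\item Otherwise, report membership and set $l_i=\theta_i$ for every live $i$.
\end{enumerate}

Rule 2 replaces one $d_i$ by $d_i/n-\log2\ge d_i/(2n)$. Rule 3 multiplies at most $n-1$ of them by $1-1/n$. So each query lowers $\sum_i\log d_i$ by at most $\log(2n)$. This sum starts at $(n-1)\log(\frac12\log\kappa)$. After any number of queries up to the bound in the theorem, it is still at least $(n-1)\log(4n)$, and so some coordinate $i$ is live.

Now process the output of the method as one more query. Under rule 1 or rule 2, it is infeasible for a body consistent with all replies. Under rule 3, comparing the two endpoints of $I_i$ gives $|s|h_i\le2\theta_i$, and hence
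\[
|s|\le2e^{-(1-1/n)d_i}\le2e^{-4}<\tfrac12 .
\]
In every case the method fails.

\end{document}
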